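# A Short Proof of the Universality of Invariant Networks, with Optimal Tensor Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks built from linear layers that commute with a permutation group $G\le S_n$ can approximate every continuous $G$-invariant function. Maron, Fetaya, Segol and Lipman proved this using invariant polynomials and tensors of order up to $n(n-1)/2$. Ravanbakhsh later gave a simpler proof through the regular representation. We present two results. First, we prove the theorem in a few lines, with tensors of order $n$, by placing an ordinary multilayer perceptron between two fixed linear maps. Second, we cut this construction in half and show that order $\lfloor n/2\rfloor$ suffices for every $G$. For the alternating group no smaller order is possible, so this determines the worst-case order exactly.

## 1 Introduction

A standard way to build a symmetry into a neural network is to alternate linear layers that respect the symmetry with entrywise activations. Convolutional networks, set networks (Zaheer et al., 2017) and invariant graph networks (Maron et al., 2019a) are all of this form. The basic theoretical question about such a model is whether it is *universal*, that is, whether it approximates every continuous function with the given symmetry.

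Maron et al. (2019b) proved universality for all permutation groups $G\le S_n$, provided the hidden layers may be high-order tensors. They find a basis of the invariant polynomials, approximate each basis element by a network, and merge these networks into one. Degree bounds from invariant theory then limit the tensor order to $n(n-1)/2$, for $n\ge3$. They also show that the alternating group requires order at least $(n-2)/2$.

Several other arguments have appeared since. For graph networks, Keriven and Peyré (2019) use the Stone–Weierstrass theorem, and Maehara and NT (2019) use graph homomorphisms. Pacini et al. (2025) reduce universality to the separation of orbits, which must then be established for the architecture at hand.

The closest work to ours, and the simplest earlier proof we know, is that of Ravanbakhsh (2020). Following Yarotsky (2018), he averages a shallow multilayer perceptron (MLP) over $G$. He then rearranges its weights into a hidden layer that carries the regular representation, and locates that representation in a tensor power. We keep the averaging and remove both of the later steps. To do so we index the hidden units by tuples and give each unit the coordinates that its tuple names. This device is familiar from Janossy pooling (Murphy et al., 2019), and Maron et al. (2019b) use a version of it to multiply coordinates. Our observation is that it can evaluate the whole target function at once.

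The paper proceeds as follows. First, we give the short proof, with tensors of order $n$. Second, we split each tuple into two halves, joined by a single linear layer, and obtain order $\lfloor n/2\rfloor$. To our knowledge this bound is new. Finally, we recall the lower bound of Maron et al. (2019b) and note that the two bounds meet.

## 2 Preliminaries and main results

Let $[n]=\{1,\dots,n\}$ and $G\le S_n$. For a tuple $I=(i_1,\dots,i_k)\in[n]^k$, a permutation $g$ and a vector $x\in\mathbb R^n$, write
$$gI=(g(i_1),\dots,g(i_k)),\qquad x_I=(x_{i_1},\dots,x_{i_k}).$$
A tensor $X\in\mathbb R^{n^k\times a}$ of *order* $k$ assigns a feature vector $X_I\in\mathbb R^a$ to each $I\in[n]^k$. Permutations act by
$$(g\cdot X)_I=X_{g^{-1}I}.$$
The case $k=a=1$ is the action on $\mathbb R^n$.

**Definition 1.** A map $\Phi$ is *$G$-equivariant* if $\Phi(g\cdot X)=g\cdot\Phi(X)$, and *$G$-invariant* if $\Phi(g\cdot X)=\Phi(X)$, for all $g\in G$ and all $X$.

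**Definition 2** (Maron et al., 2019b). A *$G$-invariant network* is a function
$$F=m\circ h\circ L_d\circ\sigma\circ\cdots\circ\sigma\circ L_1 .$$
Here the $L_i$ are affine $G$-equivariant maps between tensor spaces, $\sigma$ acts entrywise, $h$ is affine and $G$-invariant, and $m$ is an MLP. The *order* of the network is the largest order of a tensor in it.

In our constructions $m$ is the identity. Two consecutive affine equivariant maps count as one layer, since their composition is again such a map.

As in the original theorem, the only assumption on $\sigma$ is that ordinary MLPs are universal:

> **(U)** Every continuous map $\mathbb R^a\to\mathbb R^b$ can be approximated uniformly on any compact set by MLPs $A_d\circ\sigma\circ\cdots\circ\sigma\circ A_1$, with the $A_i$ affine.

This holds, with one hidden layer, for every continuous $\sigma$ that is not a polynomial (Leshno et al., 1993).

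A map $\varphi:\mathbb R^a\to\mathbb R^b$ can be applied to each feature vector of a tensor:
$$\bar\varphi(X)_I=\varphi(X_I).$$
The map $\bar\varphi$ is equivariant because it treats all indices alike, and it is affine when $\varphi$ is. Hence, if $\varphi=A_d\circ\sigma\circ\cdots\circ\sigma\circ A_1$ is an MLP, then $\bar\varphi=\bar A_d\circ\sigma\circ\cdots\circ\sigma\circ\bar A_1$ is a stack of equivariant layers.

Our first goal is the universality theorem:

**Theorem 1.** *Let $G\le S_n$, let $f:\mathbb R^n\to\mathbb R$ be continuous and $G$-invariant, let $K\subset\mathbb R^n$ be compact, and let $\epsilon>0$. There is a $G$-invariant network $F$ of order $n$ with $|F-f|<\epsilon$ on $K$.*

Since $n\le n(n-1)/2$ for $n\ge3$, this contains Theorem 1 of Maron et al. (2019b) together with their bound on the order. One more linear layer halves the order:

**Theorem 2.** *For $n\ge2$, the network in Theorem 1 can be taken of order $\lfloor n/2\rfloor$.*

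No bound that depends only on $n$ can be smaller. Let $A_n$ denote the alternating group.

**Theorem 3.** *Let $n\ge2$ and $k\ge1$. The $A_n$-invariant networks of order at most $k$ are universal if and only if $k\ge\lfloor n/2\rfloor$.*

The "only if" direction is due to Maron et al. (2019b).

## 3 Universality of $G$-invariant networks

The network for Theorem 1 has three parts:
$$\mathbb R^n\xrightarrow{\ L\ }\mathbb R^{n^n\times n}\xrightarrow{\ \bar\varphi\ }\mathbb R^{n^n}\xrightarrow{\ h\ }\mathbb R .$$
It (i) lists all $n$-tuples of coordinates, (ii) applies an MLP approximating $f$ to each of them, and (iii) averages over the tuples that are elements of $G$.

### 3.1 Proof of Theorem 1

**Part (i):** For $I\in[n]^n$ let $L(x)_I=x_I$. This linear map is equivariant, since $(g\cdot x)_I=x_{g^{-1}I}$.

**Part (ii):** By (U), choose an MLP $\varphi$ with $|\varphi-f|<\epsilon$ on a cube $C=[-c,c]^n\supseteq K$.

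**Part (iii):** Let $h(Y)=\frac1{|G|}\sum_{g\in G}Y_{(g(1),\dots,g(n))}$. This linear map is $G$-invariant, since acting on $Y$ by an element of $G$ permutes the summands.

Thus $F=h\circ\bar\varphi\circ L$ is a $G$-invariant network of order $n$, and
$$F(x)=\frac1{|G|}\sum_{g\in G}\varphi(x_{g(1)},\dots,x_{g(n)}).$$
For $x\in C$, each value of $\varphi$ in this average is within $\epsilon$ of $f(x_{g(1)},\dots,x_{g(n)})=f(x)$. Hence so is $F(x)$. ∎

**Relation to Ravanbakhsh (2020).** When $\varphi$ has one hidden layer, $F$ is the same function as the averaged MLP of Yarotsky and Ravanbakhsh. The simplification lies in showing that this function is a network in the sense of Definition 2. Ravanbakhsh's route has three steps:

1. Expand the MLP into neurons, and stack the $G$-translates of each weight vector into a $|G|\times n$ matrix.
2. Verify that these matrices intertwine the input action with the regular representation.
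3. Find a regular orbit in some $[n]^D$ to host the hidden layer. He does this by a chain of stabilizers, which gives $D=O(n\log n)$, and for $S_n$ by decomposing $[n]^D$ into orbits, which gives $D=n$.

His order $n$ passes easily to subgroups, so we do not claim that bound as new. In the proof above, the formula $L(x)_I=x_I$ replaces all three steps. The weights of $\varphi$ are never examined, so $\varphi$ may have any depth, and no fact about stabilizers or representations is used. The group appears only in the last layer $h$.

### 3.2 Optimal order construction

The network above keeps a whole permutation in the index of one tensor. However, the matrix of a linear layer has two indices, a row and a column, and each can hold half of the permutation. To use this, we approximate $f$ by a sum of products in which each factor sees half of the coordinates. We need only Weierstrass's theorem that polynomials are dense in the continuous functions on a cube.

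Two earlier constructions are related. Kicki et al. (2020) average products over $G$ using a dedicated nonlinear layer, which lies outside Definition 2. Segol and Lipman (2020) place a single linear mixing layer between two featurewise MLPs, for first-order set networks.

*Proof of Theorem 2.* Let $k=\lfloor n/2\rfloor$, $P=(1,\dots,k)$ and $Q=(k+1,\dots,2k)$. Let $C=[-c,c]^n\supseteq K$. We build a map
$$\mathbb R^n\xrightarrow{\ L\ }\mathbb R^{n^k\times(k+1)}\xrightarrow{\ \bar\psi\ }\mathbb R^{n^k\times2r}\xrightarrow{\ T\ }\mathbb R^{n^k\times 2r}\xrightarrow{\ \bar\mu\ }\mathbb R^{n^k}\xrightarrow{\ h\ }\mathbb R .$$

**Splitting.** For $I\in[n]^k$ let
$$L(x)_I=(x_I,\ x_1+\dots+x_n).$$
This map is linear and equivariant. Every coordinate of $x$ is a linear function of the pair $(L(x)_P,L(x)_Q)$: the first $2k$ coordinates appear in it, and for odd $n$ the last one is recovered from the sum.

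Choose a polynomial $p$ with $|p-f|<\epsilon/2$ on $C$. Write it as a polynomial in this pair, and factor each of its $r$ terms into a $P$-part and a $Q$-part. This gives polynomial maps $\alpha,\beta:\mathbb R^{k+1}\to\mathbb R^r$ with
$$p(x)=\big\langle\alpha(L(x)_P),\ \beta(L(x)_Q)\big\rangle. \tag{1}$$

**Joining.** For $I,J\in[n]^k$ and $U,V\in\mathbb R^{n^k\times r}$ define
$$W_{I,J}=\frac{\#\{g\in G:\ gP=I,\ gQ=J\}}{|G|},\qquad T(U,V)_I=\Big(U_I,\ \sum_JW_{I,J}V_J\Big).$$
For $g\in G$ we have $W_{gI,gJ}=W_{I,J}$, and therefore $\sum_JW_{I,J}V_{g^{-1}J}=\sum_JW_{g^{-1}I,J}V_J$. So the linear map $T$ is $G$-equivariant.

Let $\psi=(\alpha,\beta)$, $\mu(u,v)=\langle u,v\rangle$ and $h(Y)=\sum_IY_I$. The composition $F_0=h\circ\bar\mu\circ T\circ\bar\psi\circ L$ satisfies
$$
\begin{aligned}
F_0(x)&=\sum_{I,J}W_{I,J}\big\langle\alpha(L(x)_I),\beta(L(x)_J)\big\rangle\\
&=\frac1{|G|}\sum_{g\in G}\big\langle\alpha(L(x)_{gP}),\beta(L(x)_{gQ})\big\rangle
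=\frac1{|G|}\sum_{g\in G}p(g^{-1}\cdot x).
\end{aligned}
$$
The last step uses (1) and $L(x)_{gI}=L(g^{-1}\cdot x)_I$. Since $f$ is $G$-invariant and $G$ preserves $C$, we get $|F_0-f|<\epsilon/2$ on $C$.

**Passing to MLPs.** The map $h\circ\bar\mu\circ T$ is polynomial, hence uniformly continuous on bounded sets. By (U), we can therefore replace $\psi$ by an MLP $\psi'$ so close to it on the compact set $\{L(x)_I: x\in C,\ I\in[n]^k\}$ that $F_0$ changes by less than $\epsilon/4$ on $C$.

The feature vectors of $T(\overline{\psi'}(L(x)))$, for $x\in C$, lie in some closed ball. Replace $\mu$ by an MLP $\mu'$ within $\epsilon/(4n^k)$ of it on that ball. This changes the output by at most another $\epsilon/4$. Hence
$$F=h\circ\overline{\mu'}\circ T\circ\overline{\psi'}\circ L$$
is a $G$-invariant network of order $k$ with $|F-f|<\epsilon$ on $C$. ∎

For a continuous non-polynomial $\sigma$, each of $\psi'$ and $\mu'$ can have one hidden layer. The network $F$ then has two hidden layers.

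### 3.3 Examples

**Point clouds.** Both proofs apply when each $x_i$ is a vector in $\mathbb R^a$; only the feature dimensions change. Thus order $\lfloor n/2\rfloor$ suffices for $n\ge2$ points in any dimension and for any $G\le S_n$.

**Graphs and hypergraphs.** For an input $X\in\mathbb R^{n^\ell\times a}$ and a tuple $I\in[n]^n$, let $L(X)_I$ be the array whose entry at $(j_1,\dots,j_\ell)$ is $X_{(i_{j_1},\dots,i_{j_\ell})}$. Then $L$ is linear and equivariant, and $L(X)_{(g(1),\dots,g(n))}=g^{-1}\cdot X$. Parts (ii) and (iii) of Section 3.1 now give universality with hidden tensors of order $n$, the number of vertices. This recovers the invariant case of Ravanbakhsh's result on hypergraph networks.

**Approximation rates.** The network of Section 3.1 has the depth of $\varphi$, and its numbers of channels are the widths of $\varphi$. Every uniform approximation rate for MLPs on a cube therefore carries over to invariant networks of order $n$, with channels in place of neurons.

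## 4 The matching lower bound on the order

This section reproduces the argument of Maron et al. (2019b), to show that Theorem 2 is sharp. They state the bound as $(n-2)/2$. Their argument also excludes equality, and the least integer above $(n-2)/2$ is $\lfloor n/2\rfloor$.

**Proposition 1** (Maron et al., 2019b). *If $k+l\le n-2$, then every affine $A_n$-equivariant map $\mathbb R^{n^k\times a}\to\mathbb R^{n^l\times b}$ is $S_n$-equivariant. Invariant maps are included as the case $l=0$.*

*Proof.* Write the map as $\Lambda(X)_I=\sum_JM_{I,J}X_J+B_I$. It commutes with $g$ exactly when $M_{gI,gJ}=M_{I,J}$ and $B_{gI}=B_I$ for all $I,J$. By assumption these identities hold for even $g$.

Let $g$ be odd and fix $I,J$. At least two elements of $[n]$ occur in neither tuple; let $\tau$ transpose two of them. Then $g\tau$ is even and agrees with $g$ on $I$ and $J$. So the identities hold for $g$ as well. ∎

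*Proof of Theorem 3.* If $k\ge\lfloor n/2\rfloor$, apply Theorem 2. Otherwise $2k\le n-2$, and by Proposition 1 every $A_n$-invariant network of order at most $k$ is $S_n$-invariant.

The polynomial $\Delta(x)=\prod_{i<j}(x_i-x_j)$ is $A_n$-invariant. It takes opposite nonzero values at $z=(1,\dots,n)$ and $(1\,2)\cdot z$. An $S_n$-invariant network takes equal values at these points, so its error at one of them is at least $|\Delta(z)|$. ∎

**The need for a second hidden layer.** Consider an $A_n$-invariant network $m\circ h\circ\sigma\circ L_1$ with a single hidden tensor, of order $k\le n-3$. Proposition 1 applies to both $L_1$ and $h$, so the network is $S_n$-invariant. Any construction with one equivariant hidden layer, including the one through the regular representation, therefore needs order at least $n-2$ for $A_n$. For $n\ge5$ this exceeds $\lfloor n/2\rfloor$, so the two hidden layers of Section 3.2 cannot be reduced to one.

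## 5 Conclusion

We have derived the universality of $G$-invariant networks from one application of the universal approximation theorem and two explicit linear maps. Splitting the same construction into halves lowers the tensor order to $\lfloor n/2\rfloor$, which is the exact worst case over $G\le S_n$. These networks are still far too large for practical use, and the lower bound shows that high order is unavoidable for general groups.

Two questions remain. The first is to find the least sufficient order for a given group. Even for order one this is delicate: Pál (2026) showed that the necessary condition of Maron et al. (2019b), that $G$ be 2-closed, is not sufficient. The second is whether order $\lfloor n/2\rfloor$ can be reached with about as few channels as order $n$, since the number $r$ of products in (1) may be large.
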